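# A Short Proof of the Error Bound for Dynamic Benchmark Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlag and Zapechelnyuk (2017) combine $n\ge2$ benchmark strategies by averaging exponential weights over memories of different lengths. Their main theorem assumes that payoffs lie in $[0,1]$ and are concave in the action, and that states and recommendations are exogenous. It gives an explicit bound on the rule's discounted shortfall relative to the best benchmark, after every history. We give a short, self-contained proof for the same rule, parameters and constants, and for every discount factor in $(0,1)$. A single truncated potential bounds the shortfall on all time intervals, and discounting averages over these intervals. No asymptotic expansion is needed.

*Keywords:* Dynamic consistency, experts, exponential weights, bounded recall, potential function.

*JEL classification numbers:* C44, D81

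## 1 Introduction

We consider a decision maker who relies on several benchmark strategies, discounts the future, and may reconsider her rule at any date.

How much can she lose because her memory favors a benchmark that has stopped working?

How much does she pay for forgetting, and so having to learn again?

Schlag and Zapechelnyuk (2017), henceforth SZ, answer these questions for a rule that averages exponential weights over the memory lengths $0,\dots,m-1$. Suppose that payoffs lie in $[0,1]$ and are concave in the action, and that neither the states nor the $n\ge 2$ benchmarks react to her choices. Their main theorem says that, with $m$ and the sensitivity of the weights tuned to the discount factor $\delta$, her normalized present value is never more than
$$\tfrac34\big(2(1-\delta)\ln n\big)^{1/3}+\tfrac7{96}\big(2(1-\delta)\ln n\big)^{2/3}$$
below that of any benchmark. The original proof carries the discount factor through a system of overlapping blocks. It arrives at a double sum of discounted minima, which it estimates by a Taylor expansion.

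This paper proves the theorem by one telescoping sum. A misleading memory stops doing harm when it is either corrected by new data or erased. We therefore take the usual logarithmic potential of exponential weights and cap it by a multiple of the time left until erasure. The capped potential obeys the same one-period inequality as the usual one. It follows that the shortfall over any $T$ consecutive periods is at most $\rho T+B$, with explicit $\rho$ and $B$. Discounting enters once, as an average over $T$, and elementary algebra gives the constants.

**Related Literature.** The closest work is SZ, whose proof is the only earlier one that we know of. The model, the rule and Theorem 1 are theirs. So is the idea of bounding the shortfall in an unfinished block by the smaller of an exponential-weights estimate and the remaining time (their Lemma 1), and of switching between the two at $m/2$. Our contribution is to move this minimum inside a potential, which eliminates the blocks, and to obtain the constants by exact computation.

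Exponential weights go back to Littlestone and Warmuth (1994). The logarithmic potential and its one-period inequality are standard; see Freund and Schapire (1999), Cesa-Bianchi and Lugosi (2006, Ch. 2) and, for the form used here, Cesa-Bianchi et al. (2012, Lemma 1). Schneider and Vodrahalli (2024) study essentially the same averaging of restarts as SZ, for undiscounted regret over the whole horizon.

Regret on arbitrary intervals is the subject of Hazan and Seshadhri (2009). Passing from such bounds to discounted ones is summation by parts. SZ use this device within blocks, and Yang et al. (2026) formulate it as a general reduction for backward discounting. Cesa-Bianchi et al. (2012) bound both interval and discounted regret for the fixed-share rule of Herbster and Warmuth (1998). Their rates are better than the cube root above, but they concern a different rule and do not yield the theorem of SZ.

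## 2 Example

The following case suggests the potential. It is not used in the proof.

A forecaster announces $a\in[0,1]$ and earns $1-|a-\omega|$ in state $\omega\in\{0,1\}$. One benchmark always announces 0 and the other always announces 1. The state is 0 for at least $m$ periods, and then switches permanently to 1 in period $t_0$.

Think of the forecaster as averaging the advice of $m$ assistants. Each uses exponential weights with sensitivity $\eta$ and erases his records every $m$ periods, with one assistant doing so in each period. Consider the assistant who holds $k$ observations at $t_0$. In period $t_0+s$, where $0\le s<m-k$, his weight on the obsolete benchmark is
$$\frac{1}{1+e^{\eta(s-k)}}.$$
He stops favoring that benchmark after $k$ periods, when the new evidence offsets the old, or after $m-k$ periods, when his records are erased, whichever comes first. So he is misled for $\min\{k,m-k\}$ periods. For even $m$, the average of this number over $k=0,\dots,m-1$ is $m/4$.

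Our potential is a version of this minimum that makes sense after any history, and $m/4$ is the first term of $B$.

## 3 Dynamic Benchmark Targeting

### 3.1 Model

We use the model of SZ. The action set $A\subset\mathbb R^d$ is convex and compact, and the payoff $u(a,\omega)\in[0,1]$ is concave in $a$ for each state $\omega\in\Omega$. In period $t=1,2,\dots$, benchmarks $j=1,\dots,n$ recommend actions $r_t(j)\in A$. The decision maker sees these, chooses $a_t\in A$, and then observes the state $\omega_t$. We take $n\ge2$, since a single benchmark can simply be followed.

The sequence of states $\bar\omega$ is arbitrary. States and recommendations do not depend on the decision maker's actions. Write $u_t(j)=u(r_t(j),\omega_t)$, with $u_t(j)=0$ for $t\le0$. Seen from period $t_0$, her rule $p$ and benchmark strategy $p_i$ have the values
$$U_{t_0}(p,\bar\omega)=(1-\delta)\sum_{t\ge t_0}\delta^{t-t_0}u(a_t,\omega_t),\qquad U_{t_0}(p_i,\bar\omega)=(1-\delta)\sum_{t\ge t_0}\delta^{t-t_0}u_t(i).$$

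**Definition 1.** A rule $p$ *has error bound* $\varepsilon$ if $U_{t_0}(p_i,\bar\omega)-U_{t_0}(p,\bar\omega)\le\varepsilon$ for all $i$, $t_0$ and $\bar\omega$.

### 3.2 Decision Rule

Let $m\ge1$ be an integer and let $\eta>0$. For each memory length $k\ge0$, put
$$C_{t,k}(j)=\sum_{s=t-k}^{t-1}u_s(j),\qquad \lambda_{t,k}(j)=\frac{e^{\eta C_{t,k}(j)}}{\sum_{l=1}^n e^{\eta C_{t,k}(l)}},$$
where an empty sum is zero. The rule $p_{(m,\eta)}$ plays
$$a_t=\frac1m\sum_{k=0}^{m-1}\sum_{j=1}^n\lambda_{t,k}(j)\,r_t(j).$$

**Theorem 1** (SZ). *Let $n\ge2$ and $\delta\in(0,1)$. Set*
$$\eta=2^{4/3}(\ln n)^{1/3}(1-\delta)^{1/3}\quad\text{and}\quad m=\frac{\eta}{2(1-\delta)}+x,$$
*with $x\in(-1,1]$ chosen to make $m$ an even integer. Then $p_{(m,\eta)}$ has error bound*
$$\varepsilon=\frac34\big(2(1-\delta)\ln n\big)^{1/3}+\frac7{96}\big(2(1-\delta)\ln n\big)^{2/3}.\tag{1}$$

We deduce the theorem from a statement in which $\delta$ does not appear. For a benchmark $i$ and a starting period $t_0$, denote the shortfall in period $t$ and the shortfall over $T$ periods by
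$$g_t=u_t(i)-u(a_t,\omega_t),\qquad S_T=\sum_{t=t_0}^{t_0+T-1}g_t.$$

**Proposition 1.** *Let $m\ge2$ be even and $0<\eta\le8$. Put $\alpha=(\ln n)/\eta$ and $\beta=\eta/8$. Under $p_{(m,\eta)}$, for all $i$, $t_0$, $\bar\omega$ and $T\ge1$,*
$$S_T\le\rho T+B,\qquad\text{where}\quad \rho=\beta+\frac\alpha m,\quad B=\frac m4+\frac\alpha2-\frac\alpha m-\frac{\beta(m+2)}8.\tag{2}$$

Appendix A proves both results.

### 3.3 Comparison to the Original Proof

SZ first bound the shortfall on part of a block. They then regroup the discounted shortfall by the date at which each block begins, and treat blocks beginning before $t_0$ separately from the others. After summing by parts in each group, they obtain the double sum in their equation (13). Finally, they replace its minima by a piecewise expression and appeal to a three-term expansion in $1-\delta$. The expansion, its remainder and the effect of rounding $m$ are not written out. (We refer to the accepted manuscript.)

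Here a single inequality, (5) below, covers all memory lengths and all dates. Its sum telescopes, and $B$ comes from two arithmetic progressions. The remaining computation is given in full, including the rounding of $m$, and holds for all $\delta\in(0,1)$.

## 4 The Role of Discounting

Let $\gamma=1-\delta$. Since $\delta^s=\gamma\sum_{T>s}\delta^{T-1}$ and $|g_t|\le1$, changing the order of summation gives
$$U_{t_0}(p_i,\bar\omega)-U_{t_0}(p,\bar\omega)=\gamma\sum_{s\ge0}\delta^sg_{t_0+s}=\gamma^2\sum_{T\ge1}\delta^{T-1}S_T.\tag{3}$$
We have $\gamma^2\sum_T\delta^{T-1}T=1$ and $\gamma^2\sum_T\delta^{T-1}=\gamma$. Hence Proposition 1 immediately yields the error bound $\rho+\gamma B$. The first term pays for repeated learning, and the second for the memory inherited at $t_0$.

For fixed $n$ and $\delta\to1$, this bound has the same leading term as (1), but its second coefficient is $9/96$ instead of $7/96$. The difference is recovered from short horizons, where the trivial bound $S_T\le T$ is better than (2).

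For instance, take two benchmarks and $\delta=e^{-0.05/12}$, so that $m=44$. Then $\rho+\gamma B\approx13.73\%$, while (1) is about $13.68\%$. The correction for short horizons in Appendix A.2 is about $0.06$ percentage points, which closes the gap.

## 5 Extensions

**Other time preferences.** Suppose that period $t_0+s$ receives weight $w_s$, where $w_0\ge w_1\ge\dots\ge0$ and $\sum_sw_s=1$. For even $m\ge2$ and $0<\eta\le8$, Proposition 1 gives
$$\sum_{s\ge0}w_sg_{t_0+s}=\sum_{T\ge1}(w_{T-1}-w_T)S_T\le\rho+w_0B.$$
In particular, a decision maker who averages payoffs over a rolling horizon of $H$ periods has error bound $\rho+B/H$. SZ raise this case in their Section 5 without deriving a bound.

**Randomized choices.** Convexity of $A$ and concavity of $u$ serve only to make $a_t$ feasible and at least as good as the corresponding lottery over recommendations. As SZ observe, both can be dropped if the decision maker plays that lottery. The bounds then hold in expectation.

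## 6 Conclusion

The error bound of SZ follows from the standard one-period inequality for exponential weights, once the potential is capped to reflect the date of forgetting. The argument separates the behavior of the rule, described by Proposition 1, from the time preferences of the decision maker, which enter only through (3). We make no claim that the rule or the constants are optimal.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Fix $i$ and $\bar\omega$. For $t\ge1$ and $0\le k\le m$, define
$$d_{t,k}=u_t(i)-\sum_j\lambda_{t,k}(j)u_t(j),\qquad \ell_{t,k}=-\frac1\eta\ln\lambda_{t,k}(i).$$
Since $0\le C_{t,k}(j)\le k$, we have $e^{-\eta k}/n\le\lambda_{t,k}(i)\le1$, and so $0\le\ell_{t,k}\le\alpha+k$.

We first recall the standard one-period inequality. Let $f(s)=\ln\sum_j\lambda_{t,k}(j)e^{su_t(j)}$. Then $f(0)=0$, and $f''(s)\le1/4$ because $f''(s)$ is the variance of a random variable with values in $[0,1]$. Thus $f(\eta)\le\eta f'(0)+\eta^2/8$, which is Hoeffding's (1963) lemma. As $\lambda_{t+1,k+1}(i)=\lambda_{t,k}(i)e^{\eta u_t(i)-f(\eta)}$, it follows that
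$$\ell_{t,k}-\ell_{t+1,k+1}=u_t(i)-\frac{f(\eta)}\eta\ge d_{t,k}-\beta.\tag{4}$$

Now cap the potential:
$$\varphi_{t,k}=\min\{\ell_{t,k},\,(1-\beta)(m-k)\},\qquad\Phi_t=\frac1m\sum_{k=1}^{m-1}\varphi_{t,k}\ge0.$$
When $(t,k)$ moves to $(t+1,k+1)$, each entry of the minimum falls by at least $d_{t,k}-\beta$. For the first entry this is (4), and for the second it holds because $d_{t,k}\le1$. So the minimum falls by at least as much:
$$\varphi_{t,k}-\varphi_{t+1,k+1}\ge d_{t,k}-\beta,\qquad 0\le k<m.\tag{5}$$
Average over $k$. Using concavity of $u$, together with $\varphi_{t,0}\le\alpha$ and $\varphi_{t+1,m}=0$, we get
$$g_t\le\frac1m\sum_{k=0}^{m-1}d_{t,k}\le\rho+\Phi_t-\Phi_{t+1}.$$
Summing over $t$ gives $S_T\le\rho T+\Phi_{t_0}$.

Finally, let $h=m/2$. Bound $\varphi_{t_0,k}$ by $\alpha+k$ for $k<h$, and by $(1-\beta)(m-k)$ for $k\ge h$. Then
$$\Phi_{t_0}\le\frac1m\left(\alpha(h-1)+\frac{h(h-1)}2+(1-\beta)\frac{h(h+1)}2\right)=B.\qquad\blacksquare$$

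### A.2 Proof of Theorem 1

Keep $\alpha$, $\beta$ and $\gamma$ as above, and let $\mu=\eta/(2\gamma)$, so that $m=\mu+x$. The choice of $\eta$ gives
$$\gamma=\frac{4\beta}\mu,\qquad\alpha=\beta\mu,\qquad\varepsilon=3\beta+\frac76\beta^2.$$
It also gives $\mu^3=2(\ln n)/\gamma^2$ and $\beta^2\mu=(\ln n)/8$. Since $\ln n>2/3$,
$$\mu>1\qquad\text{and}\qquad\beta\sqrt\mu>\frac27.\tag{6}$$
In particular, $m\ge2$. If $\beta\ge1/3$, then $\varepsilon>1$ and there is nothing to prove. So assume $\beta<1/3$, in which case Proposition 1 applies.

*Short horizons.* Put $q=\mu/4$, so that $\gamma q=\beta$. By (6) and $3\mu+5\ge2\sqrt{15\mu}>7\sqrt\mu$,
$$8(\rho+B-q)=2x+\beta(3\mu+6-x)\ge-2+\beta(3\mu+5)>0.$$
Hence, for every $T\ge1$,
$$S_T\le\rho T+B-(q-T)^+,\tag{7}$$
where $y^+=\max\{y,0\}$. Indeed, for $T\ge q$ this is (2), and for $T<q$ the right-hand side exceeds $T\ge S_T$.

For $1\le T<q$, Bernoulli's inequality gives $\delta^{T-1}\ge1-\gamma q>2/3$. Also, if $\theta$ is the fractional part of $q$, then
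$$\sum_{T\ge1}(q-T)^+=\frac{q(q-1)+\theta(1-\theta)}2\ge\frac{q(q-1)}2.$$
Substituting (7) into (3) therefore yields
$$U_{t_0}(p_i,\bar\omega)-U_{t_0}(p_{(m,\eta)},\bar\omega)\le\rho+\gamma B-\frac{\gamma^2q(q-1)}3.\tag{8}$$

*The constants.* Using $\mu/m+m/\mu=2+x^2/(m\mu)$, the right-hand side of (8) equals
$$\begin{aligned}
&\beta+\beta\left(\frac\mu m+\frac m\mu\right)+\beta^2\left(2-\frac4m-\frac{m+2}{2\mu}-\frac13+\frac4{3\mu}\right)\\
&\qquad=\varepsilon+\frac{\beta}{6m\mu}\Big[6x^2-\beta\big(24\mu-m(2-3x)\big)\Big].
\end{aligned}$$
It remains to see that the square bracket is negative. Since $\mu>1$ and $|x|\le1$,
$$m(2-3x)=(\mu-1)(2-3x)+(2-x-3x^2)\le5(\mu-1)+3.$$
Moreover, $19\mu+2-21\sqrt\mu=(19\sqrt\mu-2)(\sqrt\mu-1)\ge0$. So, by (6),
$$\beta\big(24\mu-m(2-3x)\big)\ge\beta(19\mu+2)\ge21\beta\sqrt\mu>6\ge6x^2.$$
Thus the right-hand side of (8) is less than $\varepsilon$. As $i$, $t_0$ and $\bar\omega$ were arbitrary, the theorem follows. $\blacksquare$

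## References

Cesa-Bianchi, N., P. Gaillard, G. Lugosi, and G. Stoltz (2012). Mirror descent meets fixed share (and feels no regret). In *Advances in Neural Information Processing Systems 25*. arXiv:1202.3323.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Freund, Y. and R. Schapire (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior 29*, 79–103.

Hazan, E. and C. Seshadhri (2009). Efficient learning algorithms for changing environments. In *Proceedings of the 26th International Conference on Machine Learning*.

Herbster, M. and M. Warmuth (1998). Tracking the best expert. *Machine Learning 32*, 151–178.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Littlestone, N. and M. Warmuth (1994). The weighted majority algorithm. *Information and Computation 108*, 212–261.

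Schlag, K. H. and A. Zapechelnyuk (2017). Dynamic benchmark targeting. *Journal of Economic Theory 169*, 145–169.

Schneider, J. and K. Vodrahalli (2024). Online learning with bounded recall. In *Proceedings of the 41st International Conference on Machine Learning*. arXiv:2205.14519.

Yang, S., W. Yang, and L. Zhang (2026). Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292.
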